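# A Deep Framework Turning Aliasing into Gaussian Noise for CS-MRI

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deep methods for compressed sensing MRI (CS-MRI) alternate a fidelity step with a convolutional network trained to remove Gaussian noise. Convergence theorems show that such iterations settle, but not that they settle near the scanned image. Experiments with message passing suggest a sharper description, called state evolution: after a suitable correction, the aliasing behaves as colored Gaussian noise with a predictable spectrum. We prove this description in the limit of large images. It holds for arbitrary Lipschitz convolutional networks, spatially inhomogeneous random images, and one variable-density mask of points or lines reused in every iteration. As a consequence, a white-noise denoiser reconstructs the image whenever the sampling density exceeds its normalized error spectrum at every frequency, with constant one and no logarithmic factor. For point masks, the true error of an untrusted network can also be estimated from the undersampled data alone. The analysis extends to parallel imaging and to Rician noise.

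**Index Terms**—Compressed sensing, MRI reconstruction, deep learning, state evolution, parallel imaging, Rician noise.

## I. Introduction

Magnetic resonance imaging acquires the Fourier coefficients of an image, and a scan becomes shorter when most of them are skipped. The reconstruction must then remove the resulting aliasing by using prior knowledge. Classical methods use sparsity [2], while recent ones use trained networks.

Liu *et al.* [1] combine the two. They treat the artifacts left by a fidelity step as noise, remove them with a convolutional denoiser, and pass its output through an optimality check. Their aim is a reconstruction that is both fast and trustworthy. Their theorem concerns convergence to a critical point of a nonconvex energy, which leaves three questions open. Are the artifacts really the kind of noise on which the network was trained? How many samples does a given network need? Can a check measure the distance to the unknown image?

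We answer these questions for an iteration with a reweighted fidelity step and an added correction. The contributions are as follows.

- We prove that, at every iteration, the network receives the fully sampled image plus asymptotically Gaussian aliasing with an explicit covariance. This is the behavior observed empirically in [15]–[18]. We also show that the correction must be local in space.
- We prove that a sampling density $\rho(\theta)$ suffices whenever it exceeds the denoiser's normalized error spectrum $\kappa(\theta)$. The network is not retrained and need not be contractive.
- We prove that a computable check converges to the true reconstruction error, whatever data the network was trained on.
- We extend the analysis to multiple coils, where the gains from the coils and the prior multiply, and to the Rician model of [1].

## II. Related Work

### A. Model based CS-MRI

Recovery theorems for variable-density sampling, such as [3], treat specific priors and lose logarithmic factors. For Gaussian sensing matrices, Donoho, Johnstone and Montanari [4] identified the recovery threshold of message passing with the normalized risk of the denoiser. Theorem 2 is a frequency-resolved counterpart for MRI sampling.

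### B. Deep learning based CS-MRI

The safeguards of [1], [5] target stationarity of an energy. Recovery bounds for plug-and-play iterations [6] assume a restricted eigenvalue condition and an image near the fixed points of the network. Bendel *et al.* [7] inject colored noise to whiten the input of the denoiser, and analyze this step assuming that the denoiser's output error is white and Gaussian. We use their injection, without that assumption.

### C. Message passing algorithms

State evolution is rigorous for Gaussian matrices [8]. It is known for nonseparable denoisers when the matrix is Gaussian, rotationally invariant, or has independent entries [9], [10], [25]. Results for structured transforms [12]–[14] concern entrywise nonlinearities, and [12], [13] use random signs or permutations of the pixels.

For MRI, Millard *et al.* [15] proposed variable-density approximate message passing (VDAMP) and reported a colored state evolution. Versions with convolutional networks and multiple coils followed [16]–[18]. To our knowledge, their state evolutions have not been proved.

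Our algorithm follows that line. Density compensation comes from [15], the divergence-free correction from [11], and the check from Stein's risk estimate [19] as used in [15], [20]. Tree expansions are also established in message passing [21], [22]. The new ingredient is an expansion in the randomness that generates the image, carried out in $k$-space.

### D. Parallel imaging and Rician noise

Chun and Adcock [24] bound the benefit of multiple sensors for sparse signals. We obtain an exact recursion for learned priors. Fusing Rician denoising with undersampled reconstruction is posed as an open problem in [1]. Section IV-B reduces it, within our model, to fully sampled denoising problems.

## III. Method

We first specify the model and the modules. We then describe the iteration and its limit, and state the results. Proofs are in the supplemental materials.

### A. Problem formulation

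Pixels and frequencies are indexed by $\Lambda=(\mathbb Z/n)^2$. Write

$$
\chi_\omega(i)=e^{2\pi\sqrt{-1}\,\omega\cdot i/n},\qquad
(\mathbf Fa)(\omega)=\hat a(\omega)=\operatorname{avg}_i a_i\overline{\chi_\omega(i)},\qquad
\|a\|^2=\operatorname{avg}_i|a_i|^2 .
$$

The data are $y=\mathbf{PF}z$, where $\mathbf P=\operatorname{diag}(B_\omega)$ is a binary mask and $z$ is the fully sampled noisy version of the image $x$. In the *Gaussian model*, $z=x+\sigma_0\nu$, where $\nu$ is independent circular white Gaussian noise of unit variance.

Fix a period $p\ge1$, and let $n\to\infty$ through multiples of $p$. Ordinary convolutional networks have $p=1$; larger periods allow strided layers and decimated wavelets. With $\mathbb T=\mathbb R/\mathbb Z$, the *position* of pixel $i$ is

$$u_i=(i/n,\ i\bmod p)\in\mathbb U=\mathbb T^2\times(\mathbb Z/p)^2 .$$

For $d\in\mathbb Z^2$, the position $u+d$ is obtained by changing only the residues. Let $U$ be uniform on $\mathbb U$.

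**a) Images.** Let $\zeta$ denote a field of independent standard real Gaussians, on $\Lambda$ or on $\mathbb Z^2$, independent of $U$. A possibly vector-valued field $w$ is *locally generated* if

$$w_i=\Phi_n\big(u_i,(\zeta_{i+d})_{|d|_\infty<n/2}\big),$$

where $\Phi_n(u,\cdot)\to\Phi(u,\cdot)$ in $L^2$ uniformly in $u$, and $u\mapsto\Phi(u,\cdot)$ is continuous in $L^2$. Its limit is the stationary field $W_d=\Phi(U+d,\zeta_{d+\cdot})$. We assume that $(x,z)$ is locally generated.

This class contains independent sparse pixels, Gaussian textures with a spectral density, random mosaics, and outputs of convolutional generators. Their statistics may vary across the field of view. Each $\zeta_i$ can be split measurably into infinitely many independent Gaussians, so independent noise fields are included.

**b) Masks.** The density $\rho:\mathbb T^2\to(0,1]$ is continuous and equals one at the points of $p^{-1}\mathbb Z^2$. For $p=1$ this only says $\rho(0)=1$. The mask is independent of $\zeta$, with $\mathbb P(B_\omega=1)=\rho(\omega/n)$. We allow two types.

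- In a *point mask*, all $B_\omega$ are independent. Put $\Lambda_i=\Lambda$, and let $U^\perp$ be constant.
- In a *line mask*, $B_\omega$ and $\rho$ depend only on the first frequency coordinate, and different lines are independent. Put $\Lambda_i=\{j:j_2=i_2\}$, and let $U^\perp$ be the second spatial coordinate of $U$, including its residue.

Thus $\Lambda_i$ is the set of pixels that alias with $i$. Define

$$
\xi(\omega)=\frac{B_\omega}{\rho(\omega/n)}-1,\qquad \gamma=\frac1\rho-1 ,
$$

so that $\mathbb E\xi(\omega)=0$ and $\mathbb E\xi(\omega)^2=\gamma(\omega/n)$. Let $\Xi$ and $\Gamma$ be the Fourier multipliers with symbols $\xi$ and $\gamma$. Uniform approximation of $\gamma$ by trigonometric polynomials also defines $\Gamma$ on square-integrable stationary fields.

**c) Networks.** A *local map* has the form $D(r)_i=f(u_i,(r_{i+d})_{d\in\Delta})$. Here $\Delta$ is a fixed finite window, and $f$ is continuous and uniformly Lipschitz in its second argument. The Lipschitz constant is arbitrary.

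A *filter* is a map $(\mathbf Cr)_i=\sum_d\mathbf C(u_i,d)r_{i+d}$. Its coefficients are real $2\times2$ matrices acting on $\mathbb C=\mathbb R^2$, continuous in $u$, with $\sum_d\sup_u\|\mathbf C(u,d)\|<\infty$. Local maps and filters act on limit fields by the same formulas, with position $U+d$ at site $d$.

### B. Deep framework

**Fidelity module:** From the current estimate $v^t$, compute

$$r^t=v^t+\mathbf F^{-1}\operatorname{diag}(1/\rho)\,(y-\mathbf{PF}v^t)+\eta^t.\tag{1}$$

This is the closed-form step of [1], with its constant weight replaced by $1/\rho$. The optional injected noise $\eta^t$ is locally generated. In the Gaussian model, $\nu$ is independent of $(x,\eta^1,\eta^2,\dots)$. Equivalently,

$$r^t=z+h^t+\eta^t,\qquad h^t=\Xi e^t,\qquad e^t=z-v^t,\tag{2}$$

and $h^t$ is the aliasing.

**Data-driven module:** The reconstruction is $x^t=D_t(r^t)$, where $D_t$ is a local map with patch function $f_t$.

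**Correction module:** The next estimate is

$$v^{t+1}=\mathbf C_t(x^t-\mathbf J_tr^t).\tag{3}$$

Here $\mathbf C_t$ is any filter, and $\mathbf J_t$ is the local mean Jacobian of the network, defined in (6).

**Checking module:** For a point mask in the Gaussian model, put

$$\hat c_t(d)=\sigma_0^2\mathbf 1_{d=0}+\sum_{\omega:B_\omega=1}\frac{\gamma(\omega/n)}{\rho(\omega/n)}\,|y_\omega-\hat v^t(\omega)|^2\chi_\omega(d).$$

For a continuous real weight $\varphi$ that selects a region of interest, compute

$$
\mathcal C_t(\varphi)=\operatorname{avg}_i\varphi(u_i)\Big[|x^t_i-r^t_i|^2-\hat c_t(0)+2\operatorname{Re}\sum_{d\in\Delta}\hat c_t(d)\frac{\partial x^t_i}{\partial r^t_{i+d}}\Big].\tag{4}
$$

The derivatives in (4) are Wirtinger derivatives. Derivatives are set to zero wherever they do not exist.

### C. Reconstruction process

**Algorithm 1.** Set $v^1=0$. For $t=1,\dots,T$, compute $r^t$ by (1), set $x^t=D_t(r^t)$, and compute $v^{t+1}$ by (3).

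The same data and mask are used throughout, so $e^t$ depends on $\Xi$. This dependence is the main difficulty.

For jointly stationary fields $A=(A^1,\dots,A^m)$, call $H$ the *Gaussian aliasing of $A$* if, given $(U,\zeta)$, it is a centered circular Gaussian field with

$$
\mathbb E\big[H^s_d\overline{H^t_{d'}}\mid U,\zeta\big]=\mathbb E\big[(\Gamma A^s)_d\overline{A^t_{d'}}\mid U^\perp\big].\tag{5}
$$

In particular, $H$ is independent of the image given the position.

Capital letters denote limit fields, although we keep the letters $\nu$ and $\eta$. The *state evolution* starts from $V^1=0$. At step $t$, put $E^t=Z-V^t$, let $(H^1,\dots,H^t)$ be the Gaussian aliasing of $(E^1,\dots,E^t)$, and set

$$
\begin{gathered}
R^t=Z+H^t+\eta^t,\qquad X^t=D_t(R^t),\\
\mathbf J_t(u,d)=\mathbb E[\partial_df_t(U,R^t_\Delta)\mid U=u],\qquad
V^{t+1}=\mathbf C_t(X^t-\mathbf J_tR^t).
\end{gathered}\tag{6}
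$$

Here $\partial_d$ is the real $2\times2$ derivative with respect to entry $d$ of the patch.

We assume that the patch gradient of $f_t$ exists and is continuous outside $\mathbb U\times O$, where $O$ is a closed set that $R^t_\Delta$ avoids almost surely at every position. For smooth networks $O$ is empty. For ReLU networks and soft thresholding it has measure zero, so nondegenerate Gaussian noise suffices.

The filter $\mathbf J_t$ can be estimated from the data. Divide the field of view into $b_n\times b_n$ blocks, and average the observed Jacobian over the pixels that share a block and a residue. We call this the *empirical correction*.

### D. Theoretical investigations

Write $a\Rightarrow A$ if, for every finite window $\Delta$, the empirical distribution of $(u_i,(a_{i+d})_{d\in\Delta})$ over $i\in\Lambda$ converges to the law of $(U,A_\Delta)$. The convergence is in probability, in the quadratic Wasserstein distance. It is preserved under local maps and filters.

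The analysis uses a linear space $\mathcal S$ of sequences of random fields. It is constructed in the supplemental materials and is closed under filters. Its elements may depend on the mask. Two propositions describe how the modules act on it.

**Proposition 1.** *Let $w$ be locally generated. Let $a=(a^1,\dots,a^m)$ have components in $\mathcal S$, and suppose $a\Rightarrow A$. Then $(w,\Xi a)\Rightarrow(W,H)$, where $H$ is the Gaussian aliasing of $A$. The covariance (5) is continuous in $U$.*

**Proposition 2.** *In the same setting, let $g$ be a local map and $G=g(W,H)_0$. Suppose that for all $u,s,d$,*

$$\mathbb E[GH^s_d\mid U=u]=\mathbb E[G\overline{H^s_d}\mid U=u]=0 .$$

*Then $g(w,\Xi a)\in\mathcal S$. In particular, locally generated fields belong to $\mathcal S$.*

The fidelity module therefore turns errors in $\mathcal S$ into Gaussian aliasing, and the corrected network returns an error in $\mathcal S$.

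**Theorem 1 (state evolution).** *For every fixed $T$,*

$$\big(x,z,(h^t,r^t,x^t,v^t)_{t\le T}\big)\Rightarrow\big(X,Z,(H^t,R^t,X^t,V^t)_{t\le T}\big).$$

*In particular, $\|x^t-x\|^2\to\mathbb E|X^t_0-X_0|^2$ in probability. The same holds with the empirical correction if $b_n\to\infty$ slowly enough.*

The recursion is simplest for $p=1$ in the Gaussian model. Let $s_t(u,\cdot)$ be the spectrum of the centered field $V^t-X$ given $U=u$. Then $R^t-X-\eta^t$ is conditionally Gaussian, with spectrum

$$\tau_t(u,\theta)=\frac{\sigma_0^2}{\rho(\theta)}+\gamma(\theta)\,\mathbb E\big[s_t(U,\theta)\mid U^\perp=u^\perp\big].\tag{7}$$

We read (7) as an identity between spectral measures.

**Remark 1 (a global correction is insufficient).** Let $z=x$ be circular white Gaussian noise of unit variance, and let $k=(1,0)$. Take $D_t(r)=\phi_tr$, with $\phi_1=\phi_3=\chi_k$ and $\phi_2=\chi_{-k}$. These Jacobians average to zero over the whole image. Running the iteration with $\mathbf J_t=0$, $\mathbf C_t=\mathbf I$ and $\eta^t=0$ gives

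$$h^4=\Xi(1-\phi_3)x-\Xi\phi_3\Xi(1-\phi_2)x+\Xi\phi_3\Xi\phi_2\Xi(1-\phi_1)x-\Xi\phi_3\Xi\phi_2\Xi\phi_1\Xi x .$$

Each of the first three terms contains a mask variable exactly once. The last contains $\xi(\omega)^2\xi(\omega+k)^2$. Hence $\mathbb E\operatorname{avg}_i h^4_i\overline{\chi_k(i)x_i}\to-\int\gamma^2$, and the aliasing contains a modulated copy of the image.

For the recovery result, take $p=1$ and let $\kappa:\mathbb T^2\times\mathbb T^2\to[0,1)$ be continuous. Let $\nu'$ be circular white Gaussian noise of unit variance, independent of $(U,X)$. Regarded as an $\mathbb R^2$-valued field, $\sigma\nu'$ has spectral density $(\sigma^2/2)\mathbf I$.

We say that a denoiser $D_\sigma$ has *error spectrum at most $\kappa$* if, given any $U=u$, the centered error $D_\sigma(X+\sigma\nu')-X$ has spectral density at most $\kappa(u,\theta)(\sigma^2/2)\mathbf I$. This property involves only white-noise denoising.

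**Theorem 2 (denoising implies reconstruction).** *Consider the Gaussian model with $p=1$. Assume that the centered field $X$, given $U$, has a uniformly bounded spectral density. Suppose that for some $0<\lambda<1$,*

$$\gamma(\theta)\,\mathbb E\Big[\frac{\kappa(U,\theta)}{1-\kappa(U,\theta)}\,\Big|\,U^\perp\Big]\le\lambda\quad\text{for all }\theta.\tag{8}$$

*This holds in particular if $\kappa$ does not depend on position and*

$$\rho(\theta)>\kappa(\theta)\quad\text{for all }\theta .$$

*Choose $\sigma_1^2>\sup\tau_1$ and $\sigma_{t+1}^2=\lambda\sigma_t^2+\sigma_0^2/\min\rho$. Suppose that each $D_t=D_{\sigma_t}$ has error spectrum at most $\kappa$. Then $\mathbf C_t$ and $\eta^t$ can be chosen so that $(X,R^t)$ has the law of $(X,X+\sigma_t\nu')$ for every $t$. Consequently, in probability,*

$$\|r^t-x\|^2\to\sigma_t^2,\qquad \|x^t-x\|^2\to\mathbb E|D_{\sigma_t}(X+\sigma_t\nu')_0-X_0|^2 .$$

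**Remark 2.** The levels $\sigma_t^2$ converge geometrically to $\sigma_0^2/((1-\lambda)\min\rho)$, which is zero for noiseless data. When $\kappa$ does not depend on position, the sampling ratio $\int\rho$ can be arbitrarily close to $\int\kappa$. For constant $\kappa$, this is the threshold known for Gaussian matrices [4]. The filters and injected spectra in Theorem 2 are computed from the state evolution, so they use the image model.

**Theorem 3 (checking the true error).** *Consider a point mask in the Gaussian model, with $\eta^t=0$. With either version of the correction,*

$$\mathcal C_t(\varphi)-\operatorname{avg}_i\varphi(u_i)|x^t_i-x_i|^2\longrightarrow0\quad\text{in probability.}$$

**Remark 3.** Theorem 3 does not assume that the network is accurate. With the empirical correction, neither the iteration nor the check uses the law of the image. Choosing the iterate with the smallest check therefore gives, asymptotically, the smallest true error among the $T$ iterates. The guarantee concerns regions of fixed relative area and does not exclude an error confined to a few pixels.

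## IV. Extensions to Practical Scenarios

### A. Extension 1: Parallel imaging

Take $p=1$ and continuous sensitivities $S=(S_1,\dots,S_L):\mathbb T^2\to\mathbb C^L$ with $|S(u)|=1$. All coils share one mask:

$$y_l=\mathbf{PF}z_l,\qquad z_l=S_lx+\sigma_0\nu_l,$$

where the $\nu_l$ are independent white noises. Replace (1) by

$$r^t=v^t+\sum_l\overline{S_l}\,\mathbf F^{-1}\operatorname{diag}(1/\rho)(y_l-\mathbf{PF}S_lv^t)+\eta^t .$$

**Corollary 1.** *Theorem 1 holds with $R^t=\sum_l\overline{S_l}(Z_l+H^t_l)+\eta^t$, where $(H^t_l)$ is the Gaussian aliasing of $(Z_l-S_lV^t)$. Formula (7) becomes*

$$\tau_t(u,\theta)=\frac{\sigma_0^2}{\rho(\theta)}+\gamma(\theta)\,\mathbb E\big[|S(u)^*S(U)|^2s_t(U,\theta)\mid U^\perp=u^\perp\big].\tag{9}$$

*Theorem 2 holds with the same factor $|S(u)^*S(U)|^2$ inside the expectation in (8).*

Define the effective number of coils by

$$1/L_{\rm eff}=\sup_u\mathbb E\big[|S(u)^*S(U)|^2\mid U^\perp=u^\perp\big].$$

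If $\kappa$ does not depend on position, reconstruction succeeds whenever

$$\frac1{\rho(\theta)}-1<L_{\rm eff}\Big(\frac1{\kappa(\theta)}-1\Big)\quad\text{for all }\theta .$$

Thus the coils multiply the admissible ratio of skipped to acquired samples by $L_{\rm eff}$. When $\mathbb E[SS^*\mid U^\perp]=\mathbf I/L$, we have $L_{\rm eff}=L$.

### B. Extension 2: Rician noise

The model of [1] is $y=\mathbf{PF}z$ with $z=|x+\sigma_0\nu|$. The modulus is Lipschitz, so $(x,\nu,z)$ is locally generated and Theorem 1 applies.

**Corollary 2.** *With $\eta^t=0$, the input of the network converges to $|X+\sigma_0\nu|+H^t$, where $H^t$ is Gaussian and independent of $(X,\nu)$ given $U$. Moreover, in probability,*

$$\|x^t-x\|^2\to\mathbb E\big|D_t(|X+\sigma_0\nu|+H^t)_0-X_0\big|^2 .$$

Each stage can therefore be trained on fully sampled Rician images with added Gaussian noise of covariance (5). Its expected loss on those images equals its limiting reconstruction error.

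## V. Conclusion

With density compensation and a local Jacobian correction, the aliasing seen by a convolutional network is asymptotically Gaussian. This links denoising accuracy to sampling density and yields a check on the true error.

The results concern random images, Bernoulli masks, and fixed receptive fields and iteration counts as the image grows. Finite-size rates, radial trajectories, and the uncorrected iteration of [1] with its discontinuous $\ell_p$ step are not covered. We report no experiments.

## Supplemental Materials

### A. The space $\mathcal S$

We use three standard facts about Gaussian variables [23].

1. Wick monomials of different degrees are orthogonal, and together they span $L^2$.
2. All finite $L^q$ norms are equivalent on polynomials of bounded degree, uniformly in the number of variables.
3. A product of Wick monomials is a sum over the partial matchings that pair no two variables of the same monomial. Each term is the product of the matched covariances and the Wick monomial in the unmatched variables.

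For $\omega=(\omega_1,\dots,\omega_q)\in\Lambda^q$ and $M\subseteq[q]$, put $\omega_M=\sum_{j\in M}\omega_j$. For a kernel $K$ that may depend on the mask, define

$$I(K)_i=\sum_{\omega\in\Lambda^q}K(\omega)\,\chi_{\omega_{[q]}}(i)\,{:}\hat\zeta(\omega_1)\cdots\hat\zeta(\omega_q){:}\,,$$

where the colons denote a Wick monomial. Let $\mathbb E_\zeta$ be expectation given the mask. Since $\mathbb E\hat\zeta(\omega)\hat\zeta(\omega')=n^{-2}\mathbf 1_{\omega+\omega'=0}$,

$$\mathbb E_\zeta|I(K)_i|^2\le q!\operatorname{avg}_\omega|K(\omega)|^2.\tag{10}$$

Bounded kernels thus give fields with bounded moments of every order. By fact 3, a product of such fields is a sum over matchings. The kernel of a term is obtained by setting each matched pair of variables to $(c,-c)$ and averaging over $c\in\Lambda$.

A *position frequency* is $k=k'+(n/p)k''$, with fixed $k',k''\in\mathbb Z^2$. The corresponding $\chi_k(i)$ are exactly the characters of $u_i$, and $\gamma(k/n)\to0$.

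A *source* of order $q\ge0$ is a field $\chi_kI(K)$ with

$$K(\omega)=K_0(\omega)\prod_{l}\xi(\pm\omega_{M_l}+k_l).$$

Here $K_0$ is deterministic and bounded uniformly in $n$, the product has a fixed finite form, $k$ and $k_l$ are position frequencies, and every $M_l$ is a **nonempty proper** subset of $[q]$.

An *aliased field* is a source of order $q\ge1$ whose kernel has been multiplied by one *top factor* $\xi(\pm\omega_{[q]}+k_*)$, with $k_*$ a position frequency. Both classes are invariant under shifts and conjugation. The operator $\Xi$ maps a source of positive order to an aliased field. It maps a source of order zero to a field tending to zero in $L^2$, because $\gamma(k/n)\to0$.

Let $\mathcal S_0$ be the span of the sources. Let $\mathcal S$ be its closure under the seminorm

$$[\![a]\!]^2=\limsup_n\max_i\ \mathbb E\operatorname{avg}_{j\in\Lambda_i}|a_j|^2 .$$

The operators $\Xi$ and $\Gamma$ act separately on the sets $\Lambda_i$, with norm at most $1/\min\rho$. They are therefore bounded for this seminorm, and local maps are Lipschitz for it. The space $\mathcal S$ is invariant under shifts, conjugation and multiplication by characters of position. By uniform approximation, it is invariant under all filters.

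An *elementary field* is an aliased field or a shift of $\zeta$. Put

$$\chi_kI(K)\diamond\chi_{k'}I(K')=\chi_{k+k'}I(K\otimes K'),$$

and extend this product by linearity. A $\diamond$-product of at least two elementary fields is a source, since each top factor now involves only a proper subset of the variables. The empty product and a single shift of $\zeta$ are also sources.

We repeatedly use the following *separation property*. Suppose two affine forms with coefficients in $\{0,\pm1\}$ involve different sets of variables. Then their first coordinates agree on only a fraction $1/n$ of all tuples, because some variable has coefficient $\pm1$ in their difference. For both mask types, the families of mask variables with different first coordinates are independent.

### B. Two lemmas

**Lemma 1.** *For elementary fields $b^1,\dots,b^m$,*

$$\prod_{j=1}^m b^j_i=\sum_{P}\ \prod_{\{j,j'\}\in P}\mathbb E[b^j_ib^{j'}_i]\ \Big(\mathop{\diamond}_{j\text{ unpaired}}b^j\Big)_i+o(1).\tag{11}$$

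*The sum is over partial pairings of $[m]$, and the error tends to zero in $L^2$, uniformly in $i$.*

*Proof.* Expand the product by fact 3. Call a matching *complete* if every factor either is untouched, or has its variables matched bijectively with those of one other factor. We show that all other matchings are negligible.

By (10), the second moment of a term is at most a constant times

$$\operatorname{avg}_{\omega,c,c'}\ \mathbb E\Big[\prod_jK_j(\omega,c)\ \overline{\prod_jK_j(\omega,c')}\Big].\tag{12}$$

Here $\omega$ lists the unmatched variables, and $c,c'$ are two copies of the matched variables.

Consider an aliased factor $b^j$ with at least one matched variable, and its top factor in the first copy. Its argument involves all the variables of $b^j$, including a variable from $c$. The other mask factors of $b^j$ in that copy involve proper subsets. No factor in the second copy involves $c$. Hence another mask factor can involve the same set of variables only if all variables of $b^j$ are matched into a single other aliased factor.

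If this does not happen, separation makes the top factor independent of all other mask factors, except on a fraction $O(1/n)$ of tuples. It has mean zero and the integrand is bounded, so (12) is $O(1/n)$.

In any remaining matching, every touched aliased factor is matched entirely into one other aliased factor. Applying this to the second factor shows that the two are matched bijectively. Shifts of $\zeta$ can then be matched only with each other, so the matching is complete.

The complete matchings sum to the right side of (11), with $\mathbb E_\zeta$ in place of $\mathbb E$. Each $\mathbb E_\zeta[b^j_ib^{j'}_i]$ is a finite sum of averages over tuples $c$ of bounded functions of finitely many mask variables. By separation, the summands for two tuples $c,c'$ are independent except on a fraction $O(1/n)$ of pairs. The variance is therefore $O(1/n)$. The other factors have bounded moments given any mask, so we may replace $\mathbb E_\zeta$ by $\mathbb E$. ∎

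Identity (11) extends by linearity to finite sums of elementary fields. It has three consequences.

**(i)** Taking expectations leaves only perfect pairings. Joint moments at any pixel thus obey the Gaussian moment formula, up to $o(1)$.

**(ii)** Spatial averages obey the same formula in probability. Indeed, for bounded $K$ of positive order, $\operatorname{avg}_i\chi_k(i)I(K)_i$ retains only the tuples with $\omega_{[q]}=-k$. Its second moment is $O(n^{-2})$ by (10).

**(iii)** The Wick polynomial in $b^1_i,\dots,b^m_i$, formed with their covariances, equals $(b^1\diamond\dots\diamond b^m)_i+o(1)$ in $L^2$. This follows by induction on $m$, since Wick polynomials satisfy (11) without an error term.

**Lemma 2.** *For $a,a'\in\mathcal S_0$ and fixed $d,d'$, uniformly in $i$,*

$$\mathbb E\big[(\Xi a)_{i+d}\overline{(\Xi a')_{i+d'}}\big]=\operatorname{avg}_{j\in\Lambda_i}\mathbb E\big[(\Gamma a)_{j+d}\overline{a'_{j+d'}}\big]+o(1).$$

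*Moreover, $\mathbb E[(\Xi a)_{i+d}(\Xi a')_{i+d'}]=o(1)$ and $\mathbb E[(\Xi a)_{i+d}\zeta_{i+d'}]=0$.*

*Proof.* By linearity and shift invariance, take $d=d'=0$ and sources $a=\chi_kI(K)$, $a'=\chi_{k'}I(K')$. If their orders differ, both sides of the first identity vanish. If both orders are zero, both sides tend to zero. Otherwise the left side is

$$\chi_{k-k'}(i)\sum_{\varpi}\operatorname{avg}_\omega\mathbb E\big[\xi(\omega_{[q]}+k)\,\xi(\omega_{[q]}+k')\,K(\omega)\overline{K'(\varpi\omega)}\big],$$

where $\varpi$ permutes the $q$ variables.

The mask factors in $K$ and $K'$ involve proper subsets. By separation, the two top factors are independent of them outside a fraction $O(1/n)$ of tuples. The product of the top factors has mean $\gamma((\omega_{[q]}+k)/n)$ if they are the same mask variable, and mean zero otherwise. The first case occurs exactly when $\chi_{k-k'}$ is constant on $\Lambda_i$. In the second case, $\chi_{k-k'}$ averages to zero on $\Lambda_i$. This proves the first identity.

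Without conjugation, the top factors are $\xi(\omega_{[q]}+k)$ and $\xi(-\omega_{[q]}+k')$. Their arguments have different first coordinates outside a fraction $2/n$ of tuples, which gives the second assertion. Finally, only sources of order one contribute to the covariance with $\zeta$. Their kernels are deterministic, and the top factor has mean zero. ∎

### C. Proof of Proposition 1

Fix a finite window and $0<\delta\le1$. Constants $C$ below do not depend on $\delta$.

Choose $\tilde a^s\in\mathcal S_0$ with $[\![a^s-\tilde a^s]\!]\le\delta$. Let $\tilde h^s$ be $\Xi\tilde a^s$ with the terms of order zero removed. Then $\tilde h^s$ is a finite sum of aliased fields, and $[\![\Xi a^s-\tilde h^s]\!]\le C\delta$.

Also approximate the generator of $w$ within $\delta$ in $L^2$, uniformly in position, by a polynomial in finitely many $\zeta_d$ whose coefficients are trigonometric polynomials. This is possible by continuity and compactness of $\mathbb U$. Call the resulting field $\tilde w$ and its limit $\tilde W$.

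*Covariances.* Let $c(U)$ be the right side of (5), and put

$$c_n(i)=\operatorname{avg}_{j\in\Lambda_i}\mathbb E\big[(\Gamma a^s)_{j+d}\overline{a^t_{j+d'}}\big].$$

For every trigonometric polynomial $\varphi$,

$$\operatorname{avg}_i\varphi(u_i)c_n(i)\to\mathbb E[\varphi(U)c(U)].\tag{13}$$

To see this, move the average over $\Lambda_i$ onto $\varphi$, approximate $\Gamma$ by a finite filter, and use $a\Rightarrow A$. Convergence in probability gives convergence of expectations here. Indeed, each quadratic average of $a$ is asymptotically within $C\delta$ in $L^1$ of the same average of $\tilde a$, which has a bounded second moment, and $\delta$ is arbitrary.

The covariance $\mathbb E[\tilde h^s_{i+d}\overline{\tilde h^t_{i+d'}}]$ is a trigonometric polynomial in $u_i$, with fixed frequencies and bounded coefficients. By Lemma 2, it differs from $c_n(i)$ by at most $C\delta+o(1)$. Every subsequence has a further subsequence along which these polynomials converge uniformly. By (13), each limit $\tilde c$ satisfies

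$$|\tilde c-c|\le C\delta\quad\text{almost everywhere.}\tag{14}$$

Since $\delta$ is arbitrary, $c$ has a continuous version. It defines a positive semidefinite covariance, as a limit of such covariances.

*Distribution.* Along such a subsequence, (ii) and Lemma 2 show that the empirical moments of $(u_i,\zeta,\tilde h)$ converge in probability to those of $(U,\zeta,\tilde H)$. Given $(U,\zeta)$, the field $\tilde H$ is centered circular Gaussian with covariance $\tilde c(U)$.

This law is determined by its moments. Empirical averages of continuous functions of polynomial growth therefore converge, and $(\tilde w,\tilde h)\Rightarrow(\tilde W,\tilde H)$.

By (14), this limit approaches the law of $(U,W,H)$ on the window as $\delta\to0$. The Wasserstein distance between the empirical laws of $(w,\Xi a)$ and $(\tilde w,\tilde h)$ is asymptotically at most $C\delta$ in $L^2$. Letting $\delta\to0$ finishes the proof. ∎

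### D. Proof of Proposition 2

Fix $\varepsilon>0$, and let $\Delta$ be the window of $g$. Given $U=u$, the variable $G$ is a square-integrable function of the independent Gaussian families $\zeta$ and $H_\Delta$. By hypothesis, it is orthogonal to the linear span of $H_\Delta$ and $\overline{H_\Delta}$.

By fact 1, $G$ can therefore be approximated by a finite combination of Wick monomials, none of which is a single $H^s_d$ or $\overline{H^s_d}$. For a fixed combination, the error is continuous in $u$ when the monomials are formed with the covariance at $u$. A partition of unity, followed by uniform approximation, gives one such combination $Q$ with trigonometric polynomial coefficients and

$$\sup_u\mathbb E[|G-Q|^2\mid U=u]\le\varepsilon^2 .$$

Now take $\tilde w,\tilde h$ as in the preceding proof. Replace each Wick monomial of $Q$ by the corresponding $\diamond$-product of shifts of $\zeta$, $\tilde h$ and $\overline{\tilde h}$. Call the resulting field $\tilde q$. No monomial is a single aliased field, so $\tilde q\in\mathcal S_0$.

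Choose a subsequence and pixels $i_n$ that attain

$$\limsup_n\max_i\mathbb E|g(\tilde w,\tilde h)_i-\tilde q_i|^2 .$$

We may assume that $u_{i_n}\to u$ and that the covariances converge. By (i), (iii) and the moment bounds, this limit equals

$$\mathbb E\big[|g(\tilde W,\tilde H)_0-\tilde Q|^2\mid U=u\big],$$

where $\tilde Q$ is the same Wick combination, formed with $\tilde H$ and its covariance.

The combination $Q$ was fixed before $\delta$. By (14), the last expression approaches $\mathbb E[|G-Q|^2\mid U=u]$ as $\delta\to0$, uniformly in $u$ and in the subsequence. Also, $[\![g(w,\Xi a)-g(\tilde w,\tilde h)]\!]\le C\delta$. For small $\delta$ we obtain $[\![g(w,\Xi a)-\tilde q]\!]\le2\varepsilon$. ∎

### E. Proof of Theorem 1

We first record the effect of the correction. Suppose $R^t=R'+N$ and, given $U$, the pair $(N,Y)$ is centered Gaussian and independent of $R'$. Gaussian integration by parts gives

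$$\mathbb E\big[(X^t-\mathbf J_tR^t)_0\,Y\mid U=u\big]=0,\tag{15}$$

because the mean derivative with respect to $N_d$ is $\mathbb E[\partial_df_t\mid U=u]-\mathbf J_t(u,d)=0$. Degenerate covariances cause no difficulty, since $f_t$ is Lipschitz and almost surely differentiable at $R^t_\Delta$.

Put $w=(x,z,\eta^1,\dots,\eta^T)$. We prove by induction that $e^1,\dots,e^t\in\mathcal S$ and $(e^s)_{s\le t}\Rightarrow(E^s)_{s\le t}$. For $t=1$ we have $e^1=z$, and the two propositions apply with $m=0$.

Given the assertion at $t$, Proposition 1 yields

$$(w,h^1,\dots,h^t)\Rightarrow(W,H^1,\dots,H^t).$$

The conditional law of $R^t_\Delta$ is continuous in position. The gradient of $f_t$ is bounded and almost surely continuous, so $\mathbf J_t$ has continuous coefficients.

By (15) with $N=H^t$, the local map $x^t-\mathbf J_tr^t$ satisfies the hypothesis of Proposition 2. It lies in $\mathcal S$, and so does

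$$e^{t+1}=z-\mathbf C_t(x^t-\mathbf J_tr^t).$$

All fields computed so far are obtained from $(w,h^1,\dots,h^t)$ by local maps and filters, so they converge jointly. This completes the induction.

To obtain (7), apply (15) with $N=\sigma_0\nu+H^t$. It shows that $V^{t+1}-X$ is conditionally uncorrelated with $\nu$, and the same is true of $V^1-X$. The centered spectrum of $E^t$ is thus $\sigma_0^2+s_t$. Its conditional mean contributes nothing to (5), because $\gamma(0)=0$. Adding the spectra of $\sigma_0\nu$ and $H^t$ gives (7).

*Empirical correction.* For a fixed number of blocks, the block averages of the Jacobian at $r^t$ converge to those of $\mathbf J_t$. Hence, if $b_n\to\infty$ slowly enough, they approach $\mathbf J_t$ in $\|\cdot\|$, in probability, for every $t\le T$.

Let $\check r^t$ and $\check{\mathbf J}_t$ denote the iterates and corrections of the empirical algorithm, and assume $\|\check r^t-r^t\|\to0$ in probability. The Jacobians at these two inputs are then close in $\|\cdot\|$, since they are bounded and almost surely continuous under the limit law. Block averaging is a contraction, so the coefficients of $\check{\mathbf J}_t-\mathbf J_t$ tend to zero in $\|\cdot\|$.

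These coefficients are bounded, and $r^t\Rightarrow R^t$ makes the values $|r^t_i|^2$ asymptotically uniformly integrable over pixels. Thus $\|\check{\mathbf J}_t\check r^t-\mathbf J_tr^t\|\to0$. All other operations are Lipschitz, so $\|\check r^{t+1}-r^{t+1}\|\to0$. Induction finishes the proof. ∎

### F. Proof of Theorem 2

We show by induction that $\tau_t$ is a density bounded by $\sigma_t^2$, and that $u\mapsto\tau_t(u,\cdot)$ is continuous in $L^1$.

For continuity, we use the fact that the spectral measures of jointly stationary fields $A,A'$ differ in total variation by at most

$$\|A_0-A_0'\|_{L^2}\big(\|A_0\|_{L^2}+\|A_0'\|_{L^2}\big).$$

Conditional spectra of locally generated fields are therefore continuous in position. This and the choice of $\sigma_1$ settle $t=1$.

Given the assertion at $t$, form $\eta^t$ by passing fresh circular white noise through the moving average with symbol $(\sigma_t^2-\tau_t(u,\theta))^{1/2}$. This field is locally generated. Then $N=R^t-X$ is white Gaussian noise of variance $\sigma_t^2$, independent of $(U,X)$.

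Condition on $U=u$. Let $J(\theta)$ be the $2\times2$ symbol of $\mathbf J_t$, and put $Q=X^t-X-\mathbf J_tN$. By (15), $Q$ is uncorrelated with $N$ at every lag. The spectral densities of the centered fields thus satisfy

$$\Sigma_Q+\tfrac{\sigma_t^2}{2}JJ^*=\Sigma_{X^t-X}\preceq\tfrac{\sigma_t^2}{2}\kappa\mathbf I .$$

In particular, $\|J\|^2\le\max\kappa<1$.

Let $\mathbf C_t$ have symbol $(\mathbf I-J)^{-1}$. This symbol is smooth in $\theta$, with derivatives continuous in $u$, so it defines a filter. By (6), $V^{t+1}-X=\mathbf C_tQ$. The identity

$$\kappa(\mathbf I-J)(\mathbf I-J)^*-(1-\kappa)(\kappa\mathbf I-JJ^*)=(J-\kappa\mathbf I)(J-\kappa\mathbf I)^*\succeq0$$

now gives

$$\Sigma_{V^{t+1}-X}\preceq\frac{\sigma_t^2}{2}\,\frac{\kappa}{1-\kappa}\,\mathbf I,\qquad\text{and hence}\qquad s_{t+1}\le\sigma_t^2\,\frac{\kappa}{1-\kappa}.$$

By (7) and (8),

$$\tau_{t+1}\le\sigma_0^2/\min\rho+\lambda\sigma_t^2=\sigma_{t+1}^2 .$$

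Finally, $\mathbf C_tQ$ is built from $X$ and the white noise $N$ by local maps and filters. It has the law of a locally generated limit field, so $\tau_{t+1}$ has the required continuity. This completes the induction, and Theorem 1 gives the stated limits. ∎

### G. Proof of Theorem 3

Put $N=R^t-X=\sigma_0\nu+H^t$. For a point mask, $N$ is circular Gaussian and independent of $(U,X)$, with

$$c(d)=\mathbb E[N_d\overline{N_0}]=\sigma_0^2\mathbf 1_{d=0}+\mathbb E[(\Gamma E^t)_d\overline{E^t_0}].$$

Since $B_\omega/\rho(\omega/n)=1+\xi(\omega)$, Parseval's identity gives

$$\hat c_t(d)=\sigma_0^2\mathbf 1_{d=0}+\operatorname{avg}_i\big(\Gamma(e^t+h^t)\big)_{i+d}\,\overline{e^t_i}.$$

The field $H^t$ is uncorrelated with $Z$. It is also uncorrelated with $V^t$, by (15) at step $t-1$, or because $V^1=0$. Theorem 1 and approximation of $\Gamma$ by finite filters therefore give $\hat c_t(d)\to c(d)$ in probability.

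Complex Gaussian integration by parts yields

$$\mathbb E[X^t_0\overline{N_0}\mid U]=\sum_dc(d)\,\mathbb E[\partial X^t_0/\partial R^t_d\mid U].$$

Expanding $X^t_0-X_0=(X^t_0-R^t_0)+N_0$, we obtain

$$\mathbb E[|X^t_0-X_0|^2\mid U]=\mathbb E\Big[|X^t_0-R^t_0|^2-c(0)+2\operatorname{Re}\sum_dc(d)\frac{\partial X^t_0}{\partial R^t_d}\,\Big|\,U\Big].$$

The derivatives are bounded and almost surely continuous. By Theorem 1, both (4) and the true weighted error converge to $\mathbb E[\varphi(U)|X^t_0-X_0|^2]$. ∎

### H. Proof of Corollary 1

Put $e^t_l=z_l-S_lv^t$. Since $|S|=1$,

$$r^t=\sum_l\overline{S_l}(z_l+\Xi e^t_l)+\eta^t .$$

Multiplication by $S_l$ is a filter, and combining the coils is a local map. The induction in Theorem 1 thus applies with $L$ new fields at each step, using (15) with $N=\sum_l\overline{S_l}H^t_l$.

By (15), $V^t-X$ is conditionally uncorrelated with every $\nu_l$. The centered conditional cross-spectrum of $E^t_l$ and $E^t_{l'}$ is therefore

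$$\sigma_0^2\mathbf 1_{l=l'}+S_l(U)\overline{S_{l'}(U)}\,s_t(U,\cdot).$$

Insert this in (5), multiply by $\overline{S_l(u)}S_{l'}(u)$, and sum over $l,l'$. Adding the spectrum $\sigma_0^2$ of the combined measurement noise gives (9). The proof of Theorem 2 then applies with (9) in place of (7). ∎
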